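# A ZERO–ONE–LINEAR LAW FOR VECTOR FEATURES IN EQUIVARIANT NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Equivariant linear layers and invariant scalar gates cannot create new output directions, so a universal network may need extra vector features. We ask how many it needs on $m$ input vectors, allowing any compact symmetry group and arbitrary continuous features. For every input and output representation the number is either bounded or of order $m$. It is bounded exactly when functions of the second-moment matrix suffice. When inputs and outputs have one irreducible type, of dimension $n$ over its commutant, there are three cases. No feature is needed if $n=1$ or the group is of full orthogonal, unitary, or symplectic type. One feature is needed for the odd planar dihedral groups. Every other group needs between $m-n+2$ and $(n-1)(m+1)$. For finite groups with nontrivial centre the upper bound is exact to within $n-1$. By contrast, $n-1$ features suffice for average approximation under any given input distribution. We also find the sharp power law linking average error to the Lipschitz constant when features are scarce.

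## 1 INTRODUCTION

An equivariant model that lacks an output direction can be repaired by supplying a vector feature pointing that way. Whether this is practical depends on how many features are required. Anonymous (2026) showed that scalar-gated networks with finite symmetry approximate exactly the targets whose values lie in certain available directions. That paper also showed that independent inputs can remove average error while leaving worst-case error, and it repaired the planar dihedral groups on one input with one feature. It left open the cost of repair in general, infinite symmetry groups, and approximation rates. We address all three.

A small example shows the difficulty. Let the symmetry group of the square act on $m$ planar vectors. Place the inputs on one line, $x=(t_1z,\dots,t_mz)$, with $z=e^{i\pi/8}$ and $t\in S^{m-1}$. No nontrivial symmetry fixes $x$, so a target may point across the line. The half turn makes the transverse component of every feature an odd function of $t$. By the Borsuk–Ulam theorem, fewer than $m$ such functions have a common zero. Thus the square needs $m$ features, however they are designed. The equilateral triangle has no half turn, and the single feature $\overline{x_1^2+\dots+x_m^2}$ repairs it for every $m$.

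Our first result decides between these behaviours for all compact groups and representations. It examines the directions missing above each subspace of inputs. If a symmetry of that subspace moves one of them, the cost is linear. Otherwise a fixed set of second-moment features suffices (Theorem 3.2).

Our main result evaluates the cost for irreducible features (Theorem 4.4). The sufficiency of scalars, known for $O(n)$ (Villar et al., 2021), characterizes three classical families when $n\ge2$. Odd polygons give the only nonzero bounded repairs. For all other groups, the cost grows by at least one feature per input, up to an additive constant. Section 5 proves that random features are nearly optimal for large classes of groups. Section 6 determines the average error when there are too few features.

The direction criterion, the general-position method, and the Borsuk–Ulam theorems we use are known. The new results are the dichotomy, the classification, and the lower bounds on feature counts and rates. These bounds hold at every depth and width.

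## 2 FEATURES AND PERMITTED LAYERS

Let $U,W$ be real Euclidean spaces and let $G\subset O(U)\times O(W)$ be a closed subgroup. A *covariant* is a continuous equivariant map. We write $G_x$ for the stabilizer of $x$. A covariant with values in $W$ sends $x$ into the fixed space $W^{G_x}$.

**Definition 2.1 (Layer class).** Fix covariants $B_1,\dots,B_k:U^m\to W$, called *features*. The class $\mathcal A_B$ consists of maps $U^m\to W^r$, $r\ge1$, computed from $(x,B(x))$ by finitely many compositions and concatenations of:

1. equivariant affine maps between finite-dimensional representations;
2. gates $z\mapsto q(z)z$, where $q$ is any continuous invariant function.

For a real subspace $S\subset U$, put $E(S)=W^G+\sum_{A\in\mathrm{Hom}_G(U,W)}AS$. Let $S(x)$ be the real span of $x_1,\dots,x_m$. The available directions are

$$E(x)=E(S(x)),\qquad E_B(x)=E(x)+\sum_{j=1}^k\mathrm{End}_G(W)B_j(x).$$

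Closures refer to uniform convergence on compact sets. The next lemma is due to Anonymous (2026, Appendices I–J) for finite groups, and its proof carries over.

**Lemma 2.2.** *A covariant $F:U^m\to W^r$ lies in $\overline{\mathcal A_B}$ exactly when all its channels lie in $E_B(x)$ for every $x$. If this holds almost everywhere for a compactly supported probability measure $\mu$, then $F$ is an $L^p(\mu)$ limit of networks for $1\le p<\infty$.*

*Proof.* Put $z=(x,B(x))$. By induction on the network, a value in a hidden representation $Z$ lies in the subspace $\mathrm{Hom}_G(U^m\oplus W^k,Z)z+Z^G$. For $Z=W$ this is $E_B(x)$, and membership passes to limits.

For the converse, treat one channel at a time. Let the columns of $R(x)$ be the values at $z$ of a basis of equivariant affine maps into $W$. The entries of $c_\varepsilon=R^\top(RR^\top+\varepsilon I)^{-1}F$ are continuous invariants, so $Rc_\varepsilon$ is a network. Its residual is $\varepsilon(RR^\top+\varepsilon I)^{-1}F$, whose norm decreases to $\mathrm{dist}(F(x),E_B(x))$ as $\varepsilon\downarrow0$. Apply Dini's theorem or dominated convergence. □

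**Spanning covariants.** For any representation $V$, finitely many polynomial covariants $P_1,\dots,P_r:V\to W$ span $W^{G_v}$ at every $v$. Indeed, given $w\in W^{G_v}$, extend $gv\mapsto gw$ continuously from the orbit and average over $G$. Polynomial approximation and averaging then show that polynomial covariants span $W^{G_v}$. By Hilbert's theorem they form a finitely generated module over the invariants.

**Definition 2.3 (Repair number).** The features $B$ are a *repair* if $E_B(x)=W^{G_x}$ for all $x$. Equivalently, $\mathcal A_B$ is dense in the covariants. The *repair number* $\rho(m)$ is the least size of a repair.

Call a target *complete* if it is Lipschitz on the unit ball and its channels span $W^{G_x}$ everywhere. An example is $(P_1,\dots,P_r)$. A complete target lies in $\overline{\mathcal A_B}$ only if $B$ is a repair. Our lower bounds therefore apply even to features trained for that target.

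**Graph local systems.** For the orthogonal local systems of Anonymous (2026), natural maps are the covariants of the closure $G$ of the joint holonomy group. Theorem I.1 of that paper shows that arrow bundles and hidden diagrams supply no further directions. Thus $\rho(m)$ is also the repair number of those categorical networks, for finite or infinite holonomy.

**Topological tools.** We use three standard facts.

- A $j$-connected space with an action of the cyclic group $C_p$ has no equivariant map to a free $C_p$-complex of dimension at most $j$ (Dold, 1983).
- For a finite group, a free complex of dimension $j+1$ maps equivariantly to any $j$-connected space on which the group acts.
- The Stiefel manifold of orthonormal $s$-frames in $\mathbb D^m$ is $(d(m-s+1)-2)$-connected. Here $\mathbb D=\mathbb R,\mathbb C,\mathbb H$ and $d=\dim_{\mathbb R}\mathbb D$.

As usual, $(-1)$-connected means nonempty. Stiefel manifolds arise as the sets of tight frames in an $s$-dimensional space $S$:

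$$\Omega(S)=\Big\{x\in S^m:\ \sum_i\langle v,x_i\rangle x_i=v\text{ for all }v\in S\Big\}.\tag{1}$$

## 3 A SUBSPACE TEST FOR BOUNDED REPAIR

For a real subspace $S\subset U$, let $G_S$ be its setwise stabilizer and $G_{(S)}$ its pointwise stabilizer. The directions missing at inputs that span $S$ form the space

$$M(S)=W^{G_{(S)}}\cap E(S)^\perp .$$

The group $G_S/G_{(S)}$ acts on $M(S)$. We detect this action with the $K$-theoretic Euler class argument used by Stolz (1989) and Meyer (1998).

**Lemma 3.1.** *Let $q$ be a power of a prime $p$, let $\omega=e^{2\pi i/q}$, and let $\zeta\ne1$ satisfy $\zeta^q=1$. If a continuous map $f:S^{2t-1}\to\mathbb C^a\setminus\{0\}$ satisfies $f(\omega z)=\zeta f(z)$, then $t\le qa$.*

*Proof.* Let $\chi,\psi$ be the characters of $C_q$ sending a generator to $\omega,\zeta$. By the Thom isomorphism, the kernel of $R(C_q)\to K_{C_q}(S^{2t-1})$ is generated by $(1-\chi)^t$ (Segal, 1968). The nowhere-zero section $f$ puts the Euler class $(1-\psi)^a$ in this kernel. Hence $(1-\omega)^t$ divides $(1-\zeta)^a$ in $\mathbb Z[\omega]$. Now $1-\zeta$ divides $p$, and $p$ has valuation $q-q/p$ at the prime element $1-\omega$. □

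**Theorem 3.2 (Bounded or linear).** *For every $G,U,W$, exactly one of the following holds.*

1. *For every $S$, the group $G_S$ acts trivially on $M(S)$. Then a fixed finite set of polynomials in $Q(x)=\sum_ix_ix_i^\top$ is a repair for all $m$.*
2. *Some $G_S$ acts nontrivially on $M(S)$. Then there is $c>0$ such that, for all $m$,*
$$c\,(m-\dim U)\le\rho(m)\le m\dim U+\dim W.$$

*Proof.* The image of $Q(x)$ is $S(x)$, so $G_{Q(x)}\subset G_{S(x)}$. In the first case this gives $M(S(x))\subset W^{G_{Q(x)}}$. Choose spanning covariants on the space of symmetric matrices and compose them with $Q$. They supply every missing direction.

In the second case, fix such an $S$, put $s=\dim S$, and assume $m>s$. Elements of finite order are dense in a compact Lie group. Hence some $g\in G_S/G_{(S)}$ of prime-power order $q$ acts nontrivially on $M(S)$. Choose a nonzero real-linear map $\lambda:M(S)\to\mathbb C$ with $\lambda g=\zeta\lambda$ and $\zeta\neq1$. Extend it by zero on $M(S)^\perp$.

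Let $A_1,\dots,A_b$ be a basis of $\mathrm{End}_G(W)$. For a repair of size $k$, define

$$f:\Omega(S)\to\mathbb C^{bk},\qquad f(x)=\big(\lambda(A_iB_j(x))\big)_{i,j}.$$

This map has no zero, because $\lambda$ vanishes on $E(x)$ but not on $W^{G_x}$. It satisfies $f(gx)=\zeta f(x)$. Since $\Omega(S)$ is $(m-s-1)$-connected, it receives a $C_q$-map from $S^{2t-1}$ for $t=\lfloor(m-s+1)/2\rfloor$. Lemma 3.1 gives $k\ge(m-s)/(2qb)$.

For the upper bound, take spanning covariants $P_i$ on $U^m$ and set

$$B_j(x)=\|x\|\sum_i\theta_{ji}P_i(x/\|x\|),\qquad B_j(0)=0.\tag{2}$$

No direction is missing at zero, so it suffices to test unit inputs. Let $\mathcal D$ be the semialgebraic set of pairs of unit vectors $(x,u)$ with $u\in M(S(x))$. If the features fail at $x$, some such pair satisfies $\langle B_j(x),u\rangle=0$ for all $j$. For a fixed pair, these are $k$ independent linear conditions on $\theta$. By the fibre-dimension theorem (Bochnak et al., 1998), for almost every $\theta$ the pairs satisfying them form a set of dimension at most $\dim\mathcal D-k$. This set is empty when $k=m\dim U+\dim W$. □

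## 4 THE ZERO–ONE–LINEAR LAW

From now on $W=U$, and $G\subset O(U)$ is closed and irreducible. Put

$$\mathbb D=\mathrm{End}_G(U)\in\{\mathbb R,\mathbb C,\mathbb H\},\qquad d=\dim_{\mathbb R}\mathbb D,\qquad n=\dim_{\mathbb D}U.$$

Lines and subspaces are now taken over $\mathbb D$. The invariant Hermitian form satisfies $\langle av,bw\rangle=a\langle v,w\rangle\bar b$. If $n=1$, then $\rho(m)=0$. For $n\ge2$, the space $E_B(x)$ is the $\mathbb D$-span of the inputs and features.

**Proposition 4.1 (Random features).** *Let $n\geq2$, and take coefficients $\theta_{ji}\in\mathbb D$ in (2).*

1. *For almost every $\theta$, the cone $Z_B=\{x:E_B(x)\ne U^{G_x}\}$ is semialgebraic of real codimension at least $d(m+k-n+1)$. It is empty if $k\ge(n-1)(m+1)$.*
2. *Fix any compactly supported probability measure $\mu$, and take $k=n-1$. For almost every $\theta$, the class $\mathcal A_B$ approximates all covariants in $L^p(\mu)$, $1\le p<\infty$.*

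*Proof.* At a unit input in $Z_B$, some line $\ell\subset U^{G_x}$ is orthogonal to every input and feature. Pairs $(x,\ell)$ with $\|x\|=1$ and all $x_i\perp\ell$ form a set of real dimension $d(n-1)(m+1)-1$. When $\ell\subset U^{G_x}$, each feature imposes $d$ independent real conditions on $\theta$. The dimension count above proves the first claim.

For fixed $x\ne0$, the inputs span at least a line. Almost every choice of $n-1$ vectors in $U^{G_x}$ completes their span to $U^{G_x}$. Fubini's theorem gives $\mu(Z_B)=0$ for almost every $\theta$, and Lemma 2.2 applies. □

A *reflection* is a nonidentity element of $G$ that fixes a hyperplane $\ell^\perp$ pointwise. The line $\ell$ is then a *root*. A *witness* is a pair $(g,\ell)$ such that $g\in G$ has prime order, $g$ preserves the line $\ell$ and acts nontrivially on it, and $\ell$ is not a root.

**Lemma 4.2.** *If $n\ge2$ and $G$ has a witness, then $\rho(m)\ge m-n+2$.*

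*Proof.* Assume $m\ge n-1$. Let $u$ be a unit vector in $\ell$, and write $gu=\zeta u$. Every $x\in\Omega(\ell^\perp)$ has trivial stabilizer, since $\ell$ is not a root. For a repair of size $k$, the map

$$f(x)=\big(\langle B_j(x),u\rangle\big)_{j\le k}\in\mathbb D^k\tag{3}$$

therefore has no zero on $\Omega(\ell^\perp)$. It satisfies $f(gx)=f(x)\zeta$, and multiplication by $\zeta$ generates a free action on $S^{dk-1}$. The domain is $(d(m-n+2)-2)$-connected. Dold's theorem gives $dk-1>d(m-n+2)-2$. □

Call $G$ *classical* if it is $O(n)$, a group with $SU(n)\subsetneq G\subset U(n)$, or $Sp(n)$, in its standard representation. Write $D_N$ for the planar dihedral group of order $2N$, $N\ge3$.

**Proposition 4.3.** *If $n\ge2$ and $G$ has no witness, then $G$ is classical or $G=D_N$ with $N$ odd.*

*Proof idea.* If some plane consists of roots, enlarge it to a maximal subspace of roots. Irreducibility forces that subspace to be $U$. Otherwise every involution is a reflection, so distinct involutions cannot commute. This forces a finite real group in the plane. Appendix A gives the full proof. □

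**Theorem 4.4 (Zero–one–linear law).** *For a closed irreducible group $G\subset O(U)$, exactly one of the following holds.*

1. *Either $n=1$ or $G$ is classical, and $\rho(m)=0$ for all $m\geq1$.*
2. *$G=D_N$ with $N$ odd, and $\rho(m)=1$ for all $m\geq1$.*
3. *$G$ has a witness, and for all $m\geq1$,*
$$m-n+2\ \le\ \rho(m)\ \le\ (n-1)(m+1).$$

*Proof.* Let $n\ge2$. In a classical group every line is a root. If $v\notin E(x)$, choose a hyperplane containing $E(x)$ but not $v$. A reflection in it fixes $x$ and moves $v$. Thus $U^{G_x}=E(x)$.

For odd $N$, identify the plane with $\mathbb C$ and take

$$B(x)=\overline{(x_1^2+\dots+x_m^2)}^{\,(N-1)/2}.$$

This commutes with conjugation and with multiplication by $N$th roots of unity. Directions can be missing only at inputs $x_i=t_iz$, with $t\in\mathbb R^m\setminus\{0\}$ and $|z|=1$. There $B(x)=\|t\|^{N-1}\bar z^{\,N-1}$. It is parallel to $z$ only when $z$ lies on a mirror, and then $U^{G_x}=\mathbb Rz$. So one feature suffices. One is needed because $G_x$ is trivial when $z$ is off the mirrors.

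Every remaining group has a witness by Proposition 4.3. Apply Lemma 4.2 and Proposition 4.1. The three growth rates exclude one another. □

In particular, for $n\ge2$ and any fixed $m\ge n-1$, scalar gates alone are uniformly universal exactly for the classical groups.

## 5 SHARP COUNTS AND THE OPTIMALITY OF RANDOM FEATURES

Lemma 4.2 tests only inputs that span a hyperplane. Choosing the test direction generically lets us include inputs of lower rank.

**Theorem 5.1.** *Suppose $g\in G$ has prime order and acts on an $e$-dimensional subspace $T$ by a scalar $\zeta\ne1$ in the centre of $\mathbb D$. Then*

$$\rho(m)\ge\Big(e-1-\frac{\dim G}{d}\Big)m.$$

*Proof.* Assume the right side is positive. A representation of a compact Lie group has finitely many orbit types. The spaces $U^{G_x}$ are therefore translates of finitely many subspaces $V_a$. For each $a$ and $s\ge1$, consider the pairs

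$$(h,u)\in G\times T,\qquad\dim_{\mathbb D}(hV_a\cap T)=s,\qquad u\perp hV_a\cap T.$$

Compact linear groups are algebraic, so these pairs form a semialgebraic set. Its real dimension is at most $\dim G+d(e-s)$. Choose a generic nonzero $u\in T$. For all $a,s$, the fibre over $u$ has dimension at most $\dim G-ds$, and is empty when this number is negative.

Let $Y$ consist of the nonzero $x\in(T\cap u^\perp)^m$ with $U^{G_x}\perp u$. Each such $x$ lies in $(hV_a\cap T)^m$ for some $h$ in one of those fibres. Hence $Y$ is empty or

$$\dim_{\mathbb R}Y\le\max_{d\le ds\le\dim G}(\dim G-ds+dsm)\le m\dim G.$$

The set $Y$ is stable under nonzero scalars in $\mathbb D$, so its image in projective space has dimension at most $m\dim G-d$. A generic subspace $T'\subset(T\cap u^\perp)^m$ of codimension $\lfloor m\dim G/d\rfloor$ therefore misses $Y$.

On the unit sphere of $T'$, the space $E(x)$ is orthogonal to $u$ but $U^{G_x}$ is not. For a repair, the map (3) has no zero on this sphere. It satisfies $f(\zeta x)=f(x)\zeta$, so Dold's theorem gives $k\ge\dim_{\mathbb D}T'$. □

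**Corollary 5.2.** *Let $G$ be finite and irreducible.*

1. *If $G$ has nontrivial centre, then $(n-1)m\le\rho(m)\le(n-1)m+n-1$.*
2. *If $G$ has even order, then $nm/24\le m+\rho(m)\le2nm$.*

*Proof.* A central element belongs to $\mathbb D$ and commutes with $\mathbb D$. One of prime order gives $e=n$ in Theorem 5.1. A group of even order has an involution with $e\ge n/24$, by Lemma B.1. The upper bounds follow from Proposition 4.1. □

The second part includes every nontrivial finite group with $\mathbb D=\mathbb R$ or $\mathbb H$. For these groups, the total number of vector channels equals the number $nm$ of input coordinates over $\mathbb D$, up to absolute constants.

**Corollary 5.3 (Three dimensions).** *Every closed irreducible proper subgroup of $O(3)$ satisfies, for large $m$,*

$$2m-6\log_2m-4\le\rho(m)\le2m+2.$$

*Proof.* The groups are $SO(3)$ and the seven polyhedral groups. In suitable coordinates each contains the diagonal sign matrices of determinant one. If $-I\in G$, then $G$ is finite and Corollary 5.2 applies.

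Otherwise $\mathrm{diag}(1,1,-1)\notin G$. For $a,b\in S^{m-1}$, put $x_i=(a_i,b_i,0)$, and take $u=e_3$ in (3). The resulting map $f(a,b)$ is odd in each variable. For a repair it is nonzero when $a\perp b$. Thus $(f(a,b),\langle a,b\rangle)$ never vanishes. It defines an axial map $\mathbb{RP}^{m-1}\times\mathbb{RP}^{m-1}\to\mathbb{RP}^{k'}$, where $k'=\max(k,m)$.

Such a map yields an immersion of $\mathbb{RP}^{m-1}$ in $\mathbb R^{k'}$ (Adem et al., 1972). Davis (1984) proved that $\mathbb{RP}^{2(j+\alpha(j)-1)}$ does not immerse in $\mathbb R^{4j-2\alpha(j)}$, where $\alpha(j)$ counts binary ones. Taking $j=\lfloor m/2-\log_2m\rfloor$ gives the lower bound. □

For $SO(3)$, the construction of Villar et al. (2021, Proposition 5) uses all $\binom m2$ cross products. The optimal count is asymptotic to $2m$.

**Two exact values.** For $D_N$ with $N$ even, $\rho(m)=m$. Corollary 5.2 gives the lower bound. The features $\overline{(\sum_ix_i^2)^{N/2-1}x_j}$ attain it, by the calculation in Theorem 4.4.

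For $SU(n)$ with $n\ge3$ and $m\ge n-1$,

$$\rho(m)=(n-1)(m-n+1)+1.$$

Only inputs of rank $n-1$ have a missing direction. The stabilizer of a line acts on it by the inverse of its determinant on the orthogonal hyperplane. The components of (3) are therefore sections of the Plücker line bundle, or its dual, on $\mathrm{Gr}_{n-1}(\mathbb C^m)$. The top power of its first Chern class is nonzero, so $k$ must exceed the complex dimension $(n-1)(m-n+1)$. Conversely, one more than that many generic linear forms have no common zero on the Grassmannian. The corresponding combinations of conjugated cross products give a repair.

## 6 AVERAGE ERROR BELOW THE THRESHOLD

With too few features, small average error requires a steep transition near the failing inputs. Fix a complete target $F$, and let $\mu$ be normalized Lebesgue measure on the unit ball of $U^m$. Define

$$\mathcal E_B(L)=\inf\Big\{\int\|F-\Phi\|^2\,d\mu:\ \Phi\in\overline{\mathcal A_B}\text{ is }L\text{-Lipschitz on the ball}\Big\}.$$

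**Theorem 6.1 (Sharp rate).** *Let $G$ be in case 3 of Theorem 4.4. Let $m\ge n$ and $0\le k\le m-n+1$, and put $\gamma=d(m+k-n+1)$. There is $c>0$ such that every choice of $k$ features satisfies*

$$\mathcal E_B(L)\ge cL^{-\gamma}\qquad(L\ge1).$$

*Almost every choice in (2) satisfies $\mathcal E_B(L)=O(L^{-\gamma})$, and this upper bound holds for all $k$. If $G$ is finite with nontrivial centre, a lower bound $cL^{-d(m+k)}$ holds throughout the range $k<(n-1)m$.*

*Proof.* For the upper bound, let $Z_B$ be as in Proposition 4.1. For $0<\varepsilon\le1$, put

$$\Phi(x)=\min\{1,\mathrm{dist}(x,Z_B)/\varepsilon\}\,F(x).$$

This map belongs to $\overline{\mathcal A_B}$ by Lemma 2.2 and is $O(1/\varepsilon)$-Lipschitz on the ball. It differs from $F$ only within distance $\varepsilon$ of $Z_B$. That region has measure $O(\varepsilon^\gamma)$, by the volume bound for neighbourhoods of bounded semialgebraic sets (Yomdin & Comte, 2004). Take $\varepsilon$ proportional to $1/L$.

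For the lower bound, take $g,\ell,u,\zeta$ as in Lemma 4.2. Let $\Omega$ be $\Omega(\ell^\perp)$ rescaled to radius $1/2$. Inputs of rank $n-1$ form a manifold of codimension $d(m-n+1)$. On it, let $u(x)$ be the projection of $u$ onto $E(x)^\perp$, and put

$$f(x)=\big(\langle B_j(x),u(x)\rangle\big)_j,\qquad h(x)=\sum_i|\langle F_i(x),u(x)\rangle|^2.$$

Since $u(gx)=\zeta^{-1}gu(x)$, we have $f(gx)=f(x)\zeta$ and $h(gx)=h(x)$. Stabilizers on $\Omega$ are trivial, so $h>4\delta^2$ there for some $0<\delta<1/4$. Let $\Sigma$ be the open part of the rank manifold where $h>4\delta^2$, $gx\ne x$, and $\|x\|<3/4$. These choices do not depend on $B$.

At a zero of $f$ in $\Sigma$, every channel of an admissible $\Phi$ is orthogonal to $u(x)$. Hence $\|F(x)-\Phi(x)\|\ge2\delta$. The error stays at least $\delta$ within distance $\varepsilon=\delta/(L+\mathrm{Lip}\,F)$. The hypothesis on $k$ makes $\Omega$ at least $(dk-1)$-connected. By Lemma C.1, the $\varepsilon$-neighbourhood of the zeros has volume at least $c'\varepsilon^{d(m-n+1)+dk}$. Integration proves the bound.

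For the last claim, take a central $g$ and a unit vector $u$ from the proof of Theorem 5.1. There $Y$ is empty. Repeat the argument with $u(x)=u$, replacing the rank manifold by $(u^\perp)^m$ and $\Omega$ by its sphere of radius $1/2$. The codimension is now $dm$, and the sphere is $(dk-1)$-connected whenever $k<(n-1)m$. □

In the sharp range, the exponent depends on $m$ and $k$ only through $m+k$. An optimally designed feature improves it exactly as much as one more independent input.

## 7 DISCUSSION

**Position relative to prior work.** The closest result is Anonymous (2026). For finite irreducible groups it decides when $\rho(m)=0$, and it shows $\rho(1)=1$ for dihedral groups. Our dihedral features extend its choice $\bar z^{N-1}$ to many inputs. Villar et al. (2021) treat $O(n)$ and $SO(n)$, and the reflection argument for classical groups is theirs.

Polynomial generators provide repairs for every compact group (Yarotsky, 2022), and Liu & Kileel (2026) study minimal homogeneous generators. Cen et al. (2025) obtain completeness from a spanning steerable basis. Domokos (2008) studies covariants that span at generic points. Lin et al. (2026) give sufficient multiplicities for preserving stabilizers. We minimize over all continuous features that span at every input.

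The upper bounds use the same general-position method as the separating invariants of Dym & Gortler (2025). Earlier topological lower bounds concern interpolation at distinct points (Cohen & Handel, 1978) and continuous canonicalization (Dym et al., 2024). Lemma C.1 adapts the classical Crofton averaging argument.

**Limitations and next questions.** The order of growth in $m$ is determined for every compact group. We do not determine the leading constant for all groups, or prove that $\rho(m)/m$ always converges. The lower bounds count features shared by the output channels; a known one-channel target can serve as its own feature. The upper bound in Theorem 6.1 concerns Lipschitz maps in the closure of the class and gives no parameter count. Only Corollary 5.2(2) uses the classification of finite simple groups.

**Conclusion.** For irreducible features, average universality never requires more than $n-1$ added vectors. Uniform universality requires a number proportional to the number of inputs, apart from the cases listed in Theorem 4.4(1)–(2). Independent inputs thus lower average error while raising the cost of controlling maximum error.

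## REPRODUCIBILITY STATEMENT

All arguments appear in the text and the three appendices. No claim relies on computation, and the proofs have not been machine-checked.

## A GROUPS WITHOUT A WITNESS

We prove Proposition 4.3. By assumption, every line on which an element of prime order acts nontrivially is a root. Call a subspace *full* if it has dimension at least two and all its lines are roots.

### A.1 When a full subspace exists

For a subspace $V$, let $K_V\subset G$ be the subgroup fixing $V^\perp$ pointwise. Let $\mathsf S(V)$ be $SO(V)$, $SU(V)$, or $Sp(V)$, according to $\mathbb D$, acting trivially on $V^\perp$. Take $V$ to be a maximal full subspace.

**Step 1: $K_V$ contains $\mathsf S(V)$.** The reflections with a given root, together with the identity, form a nontrivial compact Lie group. So each root carries a reflection of prime order. A compact Lie group has finitely many conjugacy classes of elements of each finite order. The lines of $V$ therefore form countably many $K_V$-orbits. By Baire's theorem one orbit is open. It is also closed, so $K_V$ is transitive on lines.

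If $\mathbb D=\mathbb R$, the reflections generate $O(V)$. If $\mathbb D=\mathbb C$, then $K_V$ contains every reflection of $V$ with some fixed nontrivial eigenvalue. These generate a noncentral normal subgroup of $U(V)$, whose closure contains $SU(V)$.

If $\mathbb D=\mathbb H$, the identity component of $K_V$, together with the unit scalars $Sp(1)$, is transitive on the sphere of $V$. By Montgomery–Samelson and Borel, the compact connected linear groups transitive on spheres are $SO(j)$, $U(j)$, $SU(j)$, $Sp(j)$, $Sp(j)U(1)$, $Sp(j)Sp(1)$, $G_2$, $\mathrm{Spin}(7)$, and $\mathrm{Spin}(9)$ (Besse, 1987, 7.13). In real dimension at least eight, only $Sp(j)Sp(1)$ has a normal subgroup $Sp(1)$. Comparing dimensions gives $K_V=Sp(V)$.

**Step 2: every root lies in $V$ or $V^\perp$.** Suppose a root $\ell$ lies in neither, and let $s$ be a reflection with that root. Then $sV\ne V$. Put $V'=V+\ell$ and $\ell_0=V'\cap V^\perp$. The group $K_{V'}$ contains $\mathsf S(V)$ and $\mathsf S(sV)$.

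The only line in $V'$ preserved by the connected group $\mathsf S(sV)$ is $s\ell_0\neq\ell_0$. So the $K_{V'}$-orbit of $\ell_0$ has positive dimension. Its tangent space at $\ell_0$ is an $\mathsf S(V)$-invariant real subspace of $\mathrm{Hom}_{\mathbb D}(\ell_0,V)\cong V$. Since $\mathsf S(V)$ is transitive on the sphere of $V$, that tangent space is everything. Thus $K_{V'}$ is transitive on the lines of $V'$. This makes $V'$ full, contradicting maximality.

**Step 3: $V=U$.** Otherwise irreducibility gives $h\in G$ with $hV\ne V$. By Step 2, $hV\subset V\cup V^\perp$, so $hV\subset V^\perp$. Choose a plane $\Pi\subset V$. Let $\iota\in\mathsf S(V)$ act as $-1$ on $\Pi$ and as $1$ on $\Pi^\perp$. The involution $\iota h\iota h^{-1}$ acts as $-1$ on $\Pi\oplus h\Pi$, so every line there is a root. This contradicts Step 2.

Hence $G$ contains $\mathsf S(U)$ and a reflection, and is classical.

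### A.2 When no full subspace exists

Now the $(-1)$-eigenspace of every involution is a line. Consequently distinct involutions do not commute.

Let $s,s'$ be distinct involutions. Choose unit vectors on their roots with real inner product. On the real span of these vectors, $s$ and $s'$ are ordinary reflections, and $ss'$ rotates by twice the angle between the roots. The closed group generated by $ss'$ contains no half turn. It is therefore finite of odd order, and the angle is a rational multiple of $\pi$.

**Step 1: $G$ is finite.** Otherwise its identity component $G^0$ contains an involution $s$, with root $\ell$. The angle between $\ell$ and $h\ell$ is continuous in $h\in G^0$ and takes countably many values. So it is zero, and $s$ is central in $G^0$. Irreducibility gives a conjugate $s'\ne s$. It also lies in $G^0$, so it commutes with $s$, a contradiction.

**Step 2: $G$ has even order.** Suppose the order is odd. Such a group has no nontrivial self-dual irreducible complex representation, so $\mathbb D=\mathbb C$. An element of prime order has an eigenline with nontrivial eigenvalue, and this line is a root. Choose a reflection $t$ of prime order and a conjugate $t'$ with a different root.

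If the two roots are orthogonal, $tt'$ has prime order and is a nontrivial scalar on their span. That plane is then full. Otherwise $t,t'$ have no common eigenline in the plane. They generate a group with an irreducible representation of degree two, whose order must be even. Both cases are contradictions.

**Step 3: $\mathbb D=\mathbb R$.** Choose an involution $s$ and a conjugate $s'\neq s$. Let $g$ be a power of $ss'$ of prime order. Let $e_1,e_2$ be an orthonormal basis of the real plane above, with $e_1$ on the root of $s$. If $\mathbb D\supset\mathbb C$, put $v_\pm=e_1\mp ie_2$. These vectors are orthogonal and satisfy $sv_+=-v_-$ and $gv_\pm=\zeta^{\pm1}v_\pm$ for some $\zeta\ne1$.

If $\mathbb D=\mathbb C$, the line through $v_+$ is a root and carries a reflection $t$ of prime order. Then $tsts$ has prime order and is a nontrivial scalar on the span of $v_\pm$. That plane is full, a contradiction.

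If $\mathbb D=\mathbb H$, then $g(v_++cjv_-)=\zeta(v_++cjv_-)$ for every $c\in\mathbb C$. This gives infinitely many roots in a finite group, again a contradiction.

**Step 4: $G$ is odd dihedral.** The reflections generate a nontrivial normal subgroup of $G$. It fixes no nonzero vector, so it is a finite real reflection group of rank $n$. Its Coxeter graph is a forest. The graph is also complete, because no two simple reflections commute. Hence $n=2$. A finite irreducible subgroup of $O(2)$ that contains a reflection but not $-I$ is $D_N$ with $N$ odd. □

## B AN INVOLUTION WITH A LARGE EIGENSPACE

We use two published facts.

- Every nonabelian finite simple group is generated by at most four involutions (Malle et al., 1994).
- Let an involution $t$ act on a group $O$ of odd order. Let $\hat\theta$ extend a $t$-invariant irreducible character $\theta$ to $O\rtimes\langle t\rangle$. Then $\hat\theta(t)$ is, up to sign, the degree of the Glauberman correspondent of $\theta$ (Isaacs, 1976, Theorem 13.6). That degree divides $\theta(1)$ (Geck, 2020).

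**Lemma B.1.** *A finite irreducible group of even order contains an involution whose $(-1)$-eigenspace has dimension at least $n/24$.*

*Proof.* Let $O$ be the largest normal subgroup of odd order, and let $H/O$ be a minimal normal subgroup of $G/O$. It is an elementary abelian 2-group or a power of a nonabelian simple group. In either case it is generated by four elementary abelian 2-subgroups. Lift them isomorphically to $A_1,\dots,A_4\subset H$ by Sylow's theorem, and let $\Lambda$ be the group the lifts generate. Then $H=O\Lambda$. The involutions of $H$ generate a nontrivial normal subgroup of $G$, so they have no common nonzero fixed vector.

Decompose $\mathcal U=U\otimes_{\mathbb R}\mathbb C$ into its nonzero $O$-isotypic parts $\mathcal U_\theta$. Let $A_{i,\theta}$ be the stabilizer of $\theta$ in $A_i$, and put

$$\delta_i(\theta)=1-\frac{\dim\mathcal U_\theta^{A_{i,\theta}}}{[A_i:A_{i,\theta}]\dim\mathcal U_\theta}.$$

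Then $\mathrm{codim}\,\mathcal U^{A_i}=\sum_\theta\delta_i(\theta)\dim\mathcal U_\theta$. We claim that $\sum_i\delta_i(\theta)\ge1/3$ for every $\theta$.

If some $A_i$ moves $\theta$, then $\delta_i(\theta)\ge1/2$. Otherwise each $t\in A_i$ acts on $\mathcal U_\theta\cong\theta\otimes\mathbb C^a$ as $\tau\otimes\tau'$. Here $\tau$ comes from an extension of $\theta$, and both factors square to the identity.

If some $\tau$ is not scalar, $|\mathrm{tr}\,\tau|$ is a proper divisor of the odd number $\theta(1)$. Then $t$ fixes at most two thirds of $\mathcal U_\theta$, and $\delta_i(\theta)\ge1/3$.

If every $\tau$ is scalar, $\Lambda$ commutes with $O$ on $\mathcal U_\theta$. Its image is normal of odd index in the image of $H$, so it contains the image of every involution. Thus $\Lambda$ fixes no nonzero vector there, and $\sum_i\delta_i(\theta)\ge1$. This proves the claim.

It follows that some $U^{A_i}$ has codimension at least $n/12$. Averaged over $t\in A_i$, the dimension of the $(-1)$-eigenspace is half that codimension. □

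## C NEIGHBOURHOODS OF EQUIVARIANT ZERO SETS

**Lemma C.1.** *Let $C_p$ act orthogonally on $\mathbb R^D$, and freely on a bounded invariant smooth submanifold $\Sigma$ of codimension $a$. Suppose $\Sigma$ contains a compact invariant $(b-1)$-connected submanifold $\Omega$. Let $C_p$ act orthogonally on $\mathbb R^b$, freely away from zero. There is $c>0$ such that, for every continuous equivariant $f:\Sigma\to\mathbb R^b$ and $0<\varepsilon\le1$, the $\varepsilon$-neighbourhood of $f^{-1}(0)$ in $\mathbb R^D$ has volume at least $c\varepsilon^{a+b}$.*

*Proof.* All constants below are independent of $f$ and $\varepsilon$. Let $J$ be the join of $b+1$ copies of $C_p$. It is a free, $b$-dimensional, $(b-1)$-connected complex. By Dold's theorem every equivariant map $J\to\mathbb R^b$ has a zero. There is an equivariant map $\phi:J\to\Omega$. We may take it Lipschitz, by equivariant piecewise linear approximation followed by nearest-point projection.

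Because the action is free, there are finitely many compactly supported invariant smooth vector fields $X_i$ on $\Sigma$ that span its tangent spaces along $\Omega$. Let $\psi_t$ be the time-one flow of $\sum_it_iX_i$. For $t$ in a small closed ball, the maps $\psi_t$ are equivariant and uniformly Lipschitz on $\Omega$. Moreover, $t\mapsto\psi_t(y)$ is a submersion for every $y\in\Omega$. If $t$ is uniform in that ball, compactness gives

$$\Pr\big(\|\psi_t(y)-z\|\le\eta\big)\le C\eta^{D-a}\qquad(y\in\Omega,\ z\in\mathbb R^D,\ \eta>0).$$

Choose an $\varepsilon$-net $\{y_i\}$ of $\phi(J)$ with at most $C\varepsilon^{-b}$ points. Choose a maximal $2\varepsilon$-separated set $z_1,\dots,z_\nu$ in $f^{-1}(0)$. For every $t$, the map $f\psi_t\phi$ has a zero. Hence $\|\psi_t(y_i)-z_j\|\le C\varepsilon$ for some $i,j$. The union bound yields

$$1\le C'\nu\,\varepsilon^{D-a-b}.$$

The open $\varepsilon$-balls about the $z_j$ are disjoint, so their total volume is at least $c\varepsilon^{a+b}$. □
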